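# Sharp rank bounds for the importance weights of squared inverse Rosenblatt transports

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared inverse Rosenblatt transport of Cui and Dolgov builds a proposal from a tensor-train approximation of the square root of a density. The $L^2$ error of this approximation controls the Hellinger distance, but debiasing depends on the moments and the supremum of the importance weight. We determine how well these can be controlled at rank $r$. The worst case is taken over densities on $[0,1]^d$, bounded by $M\ge2$, whose square roots have error at most $R^{-s}$ at every rank $R$. Proposals may be sums of squares, with unrestricted univariate factors.

Put $\tau=r^{-s}$. For $s>(d-1)/4$, the optimal $\chi^2$-divergence has order $\tau^2$, even if $M=\infty$. For $s<(d-1)/4$ and fixed finite $M$, it has order $\tau^{(d-1)/(d-1-2s)}$. For $s\le(d-1)/4$ and $M=\infty$, a single target has infinite $\chi^2$-divergence from every proposal of finite rank. We obtain matching bounds for every weight moment of order $\alpha>1$, away from the threshold $s=(d-1)(\alpha-1)/(2\alpha)$. For the supremum, the threshold is $(d-1)/2$, and the bounds above it match up to a logarithmic factor. Finally, for $M=\infty$, deep compositions with piecewise polynomial cores and uniform reference need size exponential in $d$ to keep the $\chi^2$-divergence bounded in the worst case.

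## 1 Introduction

An approximate transport map produces independent samples from a density $q$ that differs from the target density $f$. The bias is removed by importance sampling, rejection sampling or a Metropolis step. Each method depends on the weight $f/q$. Its second moment determines the effective sample size. Its supremum determines the cost of rejection sampling and the convergence rate of the independence sampler.

The squared inverse Rosenblatt transport (SIRT) of Cui and Dolgov [6] uses $q\propto g^2+\gamma$, where $g$ is a tensor-train (TT) approximation of $\sqrt f$ and $\gamma$ is a small defensive constant. Their deep inverse Rosenblatt transport (DIRT) composes several such maps. If $g$ has $L^2$ error $\tau$, the Hellinger error is $O(\tau)$. Section 3.3 of [6] also bounds the $\chi^2$-divergence by $\tau$ times a factor involving moments of the weight, and infers the rate $O(\tau)$. Section 5 of [6] suggests that a convergence rate for the independence sampler may require pointwise error estimates.

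We ask what $L^2$ rank information implies about the weights, when the proposal is chosen as well as its rank permits.

### 1.1 Outline and contributions

Section 2 defines the classes of targets and proposals. It also gives a bounded bivariate target for which $\tau\to0$ while the $\chi^2$-divergence of SIRT stays away from zero. Thus the defensive constant of [6] has to be changed.

In Section 3 we replace it by a low-rank density adapted to the residual $\sqrt f-g$. We split the residual into rank scales and compress each scale by Gaussian sketches. Negative moments of these sketches control the weight. The construction approximately doubles the rank.

In Section 4 we prove the corresponding lower bounds. Suppose that $f\le M$, where $M\ge2$, and that $\sqrt f$ has error at most $R^{-s}$ at every rank $R$. Set $s_\alpha=(d-1)(1-1/\alpha)/2$. The optimal worst-case value of $\|f/q\|_{L^\alpha(q)}-1$ at rank $r\ge3$ has the following order, with constants depending only on $d,s,\alpha$.

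| | $1<\alpha<\infty$ | $\alpha=\infty$ |
|---|---|---|
| $s>s_\alpha$, $M\le\infty$ | $r^{-2s}$ | $r^{-(s-s_\infty)}$, up to a power of $\log r$ |
| $s<s_\alpha$, $M<\infty$ | $r^{-2s}(Mr^{2s})^{2(s_\alpha-s)/(d-1-2s)}$ | $M$ |
| $s\le s_\alpha$, $M=\infty$ | $\infty$ | $\infty$ |

For bounded targets, a $\chi^2$ rate linear in $\tau=r^{-s}$ can therefore be improved in each dimension, but no larger exponent works in all dimensions. The Kullback–Leibler (KL) divergence behaves differently. For $M=\infty$ and every $s>0$, its optimal order is $d\,r^{-2s}$, with constants independent of $d$.

Section 5 transfers the upper bounds to DIRT with exact ratios. It also proves an exponential size bound for compositions with piecewise polynomial cores and uniform reference. Section 6 gives the consequences for debiasing.

These are approximation results. The defensive term is built from higher-rank approximations of the target, and we do not bound the number of density evaluations needed to find them.

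### 1.2 Related work

- *TT proposals.* Dolgov et al. [8] observed numerically that the largest weight can exceed one by much more than the $L^1$ error. Cui, Dolgov and Scheichl [7] use a multiple of the reference density as the defensive term, and analyse the variance under a second-moment assumption on the target. Defensive mixtures go back to Hesterberg [11].

- *Ranks and divergences.* Singular value decay controls the $L^2$ error of TT truncation, with mild dependence on $d$ [18, 19]. Zanger et al. [21] fit sums of squares in $\alpha$-divergence and study convergence in the number of layers. Li et al. [15] obtain polynomial ranks for the reverse KL divergence under locality, spectral gap and log-Sobolev assumptions. For $d=2$, our threshold corresponds to the Schatten exponent $2\alpha/(2\alpha-1)$, which also occurs in the duality for quantum Rényi mutual information [10]. We know of no earlier sharp rank rates for weight moments, or of the thresholds for $d>2$.

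- *Techniques.* The product envelope in Lemma 2 is a TT analogue of Christoffel weights [5]. The sketch in Lemma 3 uses the identity behind stochastic trace estimation [12]. The hard targets are chains of the index problem, familiar from random access codes [1]. The appendix adapts the nearest-point argument used for gap-Hamming round elimination [2]. Theorem 10 is a counting argument, in the spirit of the depth bound for flows in [13].

## 2 Background

### 2.1 Notation

We work on $[0,1]^d$ with $d\ge2$, and write $D=d-1$. Any product probability weight reduces to this setting through its marginal distribution functions. The $L^2$ norm is $\|\cdot\|$, and $|\cdot|$ denotes the Euclidean or Frobenius norm.

For $1<\alpha\le\infty$, put $\beta=1-1/\alpha$ and $s_\alpha=\beta D/2$. For probability densities $f$ and $q$, define
$$
W_\alpha(f\|q)=\Big(\int f^\alpha q^{1-\alpha}\Big)^{1/\alpha}-1,\qquad
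W_\infty(f\|q)=\operatorname*{ess\,sup}\frac fq-1 .
$$
We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. By definition and by Jensen's inequality, respectively,
$$
1+\chi^2=(1+W_2)^2,\qquad 1+W_\alpha\ge\exp(\beta\,\mathrm{KL}). \tag{1}
$$

### 2.2 Functional tensor-trains

A TT of rank at most $r$ is a product $G_1(x_1)\cdots G_d(x_d)$ of matrices of sizes $r_{k-1}\times r_k$, with $r_0=r_d=1$ and all $r_k\le r$. The entries are arbitrary square-integrable functions. Ranks are subadditive. Successive QR factorisations give, without increasing the ranks, the *right-orthogonal form*
$$
\int G_kG_k^\top\,dx_k=I\qquad(k\ge2).
$$

For $s>0$ and $2\le M\le\infty$, let $\mathcal A(s,M)$ consist of the densities $f\le M$ such that, for every integer $R\ge1$, some TT $g$ of rank at most $R$ satisfies $\|\sqrt f-g\|\le R^{-s}$.

Let $\mathcal Q_r$ consist of the densities
$$
q(x)=|G_1(x_1)\cdots G_d(x_d)|^2,\qquad r_0=1,\quad r_1,\dots,r_d\le r.
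$$
Here the last rank may exceed one. The marginalisation recursion in [6, Section 3.1] applies to this format unchanged. Block-diagonal cores show that $\mathcal Q_r$ contains every density $\sum_i g_i^2$ whose *total rank* $\sum_i\operatorname{rank}g_i$ is at most $r$. In particular, a SIRT density of rank $r$ belongs to $\mathcal Q_{r+1}$.

### 2.3 The constant defensive term

The rule in [6] is $0<\gamma\le\|\sqrt f-g\|^2$.

**Example.** Let $I_j=(2^{-j},2^{1-j}]$ and $f=3\sum_{j\ge1}\mathbf 1_{I_j\times I_j}$. The best rank-$r$ approximation $g$ of $\sqrt f$ retains the first $r$ squares and has error $\tau=2^{-r}$. For $q\propto g^2+\gamma$, direct integration gives
$$
1+\chi^2(f\|q)=(1-\tau^2+\gamma)\Big(\frac{3(1-\tau^2)}{3+\gamma}+\frac{3\tau^2}{\gamma}\Big).
$$
If $\gamma\le\tau^2$, then $\liminf_{r\to\infty}\chi^2\ge3$. Hence the moment factor in the bound of [6] cannot be treated as a constant, even for a fixed bounded target. In contrast, Theorem 5(a) below, with $s=1$, gives $\chi^2=O(\tau^2)$ at rank $2r+1$.

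## 3 Adapted defensive terms

For a function $h$ and a density $p$, define
$$
\mathcal N(h;p)=\|h\,p^{-\beta/2}\|_{L^{2\alpha}} .
$$
This quantity is monotone in $|h|$ and satisfies the triangle inequality in $h$. Moreover,
$$
p\ge c\,p'\quad\Longrightarrow\quad \mathcal N(h;p)\le c^{-\beta/2}\mathcal N(h;p'). \tag{2}
$$

### 3.1 From residuals to weights

**Lemma 1.** *Suppose that $\eta>0$, $\|\sqrt f-g\|\le\eta$ and $\mathcal N((\sqrt f-|g|)_+;p)\le\eta$.*

- *If $\alpha<\infty$, then $q\propto g^2+\eta^2p$ satisfies $W_\alpha(f\|q)\le\alpha^2 20^\alpha\eta^2$.*
- *If $\alpha=\infty$, then $q\propto g^2+\eta p$ satisfies $1+W_\infty(f\|q)\le(1+\eta)^4$.*

*Proof.* For $\alpha=\infty$, we have $f\le(|g|+\eta\sqrt p)^2\le(1+\eta)(g^2+\eta p)$. The mass of $g^2+\eta p$ is at most $(1+\eta)^2+\eta\le(1+\eta)^3$.

Let $\alpha<\infty$ and $A=\alpha^24^\alpha$. Taylor's theorem at $t=1$ gives, for $t\ge0$,
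$$
t^{2\alpha}-1-\alpha(t^2-1)\le2\alpha^2\max(1,t)^{2\alpha-2}(t-1)^2\le A\big[(t-1)^2+(t-1)_+^{2\alpha}\big].
$$
Put $\tilde q=g^2+\eta^2p$, $Z=\int\tilde q$ and $t=\sqrt{f/\tilde q}$. The hypothesis implies that $f=0$ almost everywhere on $\{\tilde q=0\}$. Since $\sqrt{\tilde q}\ge|g|$ and $\tilde q\ge\eta^2p$,
$$
\int(t-1)^2\tilde q\le\|\sqrt f-g\|^2+\eta^2\le2\eta^2,
$$
$$
\int(t-1)_+^{2\alpha}\tilde q\le\eta^{2-2\alpha}\int(\sqrt f-|g|)_+^{2\alpha}p^{1-\alpha}\le\eta^2 .
$$
Consequently,
$$
(1+W_\alpha)^\alpha=Z^{\alpha-1}\int t^{2\alpha}\tilde q\le Z^{\alpha-1}\big(\alpha-(\alpha-1)Z\big)+3AZ^{\alpha-1}\eta^2 .
$$
The first term on the right is at most $1$, and $Z\le5\max(1,\eta^2)$. With $C=\alpha^220^\alpha$, the right side is therefore at most
$$
1+C\max(\eta^2,\eta^{2\alpha})\le(1+C\eta^2)^\alpha .\qquad\square
$$

### 3.2 Envelopes of a tensor-train

**Lemma 2.** *For every TT $h$ of rank at most $R$, there is a product density $p$ with $h^2\le R^D\|h\|^2p$. In particular, $\mathcal N(h;p)\le R^{s_\alpha}\|h\|$ for $1<\alpha\le\infty$.*

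*Proof.* Write $h=H_1\cdots H_d$ in right-orthogonal form. Then $h^2\le\prod_k|H_k(x_k)|^2$. The first factor has integral $\|h\|^2$, and each other factor has integral at most $R$. Normalise this product to obtain $p$. For finite $\alpha$, the last claim follows by integrating $|h|^{2\alpha}p^{1-\alpha}=h^2(h^2/p)^{\alpha-1}$. $\square$

For finite moments, a defensive term of rank proportional to $\rho$ reduces the factor $R$ to $R/\rho$.

**Lemma 3.** *Let $\alpha<\infty$ and $K=\lceil8(\alpha-1)\rceil$. Let $h$ be a TT of rank at most $m\rho$, for positive integers $m,\rho$. There is a density $p$, equal to a sum of $K$ squared TTs of rank at most $\rho$, such that*
$$
\mathcal N(h;p)\le\sqrt3\,(\kappa m)^{s_\alpha}\|h\| .
$$
*Here $\kappa\ge1$ is an absolute constant.*

*Proof.* Assume $\|h\|=1$. Take right-orthogonal cores and pad them with zeros so that all interior ranks equal $m\rho$. Then $\int H_kH_k^\top\preceq I$ for $k\ge2$. For independent $\xi_1,\dots,\xi_D\sim N(0,I_m)$, define
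$$
\Xi_k=I_\rho\otimes\xi_k\xi_k^\top,\qquad h_\xi=H_1\Xi_1H_2\cdots\Xi_DH_d .
$$
Each $\Xi_k$ has rank $\rho$, so $h_\xi$ has TT rank at most $\rho$. Also, $\mathbb E\Xi_k=I$ and $\mathbb E\Xi_k^2=(m+2)I$. Integrating and averaging from right to left gives
$$
\mathbb E\|h_\xi\|^2\le(m+2)^D\le(3m)^D. \tag{3}
$$

We next show that $h_\xi(x)$ is rarely much smaller than $h(x)$. The Carbery–Wright inequality [3, Theorem 8] states that a nonzero polynomial $P$ of degree at most two in a standard Gaussian vector satisfies
$$
\mathbb P\big(|P|\le\delta(\mathbb EP^2)^{1/2}\big)\le C\delta^{1/2},
$$
with $C$ independent of the dimension. Integration yields $\mathbb E|P|^{-1/4}\le\kappa_0|\mathbb EP|^{-1/4}$ for an absolute $\kappa_0\ge1$.

Fix $x$ with $h(x)\ne0$, and put $P_k=\mathbb E[h_\xi(x)\mid\xi_1,\dots,\xi_k]$. Given the earlier vectors, $P_k$ is a quadratic form in $\xi_k$ with mean $P_{k-1}$. Since $P_0=h(x)$, iteration gives
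$$
\mathbb E|h_\xi(x)|^{-1/4}\le\kappa_0^D|h(x)|^{-1/4}. \tag{4}
$$

Take independent copies $h^{(1)},\dots,h^{(K)}$ of $h_\xi$, and set
$$
\tilde p=\frac1K\sum_i(h^{(i)})^2\ge\prod_i|h^{(i)}|^{2/K}.
$$
Because $2(\alpha-1)/K\le1/4$, independence, Jensen's inequality and (4) give
$$
\mathbb E\,\tilde p(x)^{1-\alpha}\le\kappa_0^{8(\alpha-1)D}|h(x)|^{2-2\alpha}.
$$
By this estimate, (3) and Markov's inequality, the two bounds
$$
\int\tilde p\le3(3m)^D,\qquad\int|h|^{2\alpha}\tilde p^{1-\alpha}\le3\kappa_0^{8(\alpha-1)D}
$$
hold together with probability at least $1/3$. For such a draw, $p=\tilde p/\int\tilde p$ satisfies $\mathcal N(h;p)^{2\alpha}\le3^\alpha(3\kappa_0^8m)^{(\alpha-1)D}$. $\square$

A residual generally has infinite rank. The next result treats infinitely many scales within one finite rank budget.

**Proposition 4.** *Let $h_0,h_1,\dots$ be TTs of ranks at most $R_0,R_1,\dots$, where $R_j\ge\rho\ge1$. If $\alpha<\infty$, there is a density $p$, equal to a sum of squares of total rank at most $\rho$, such that*
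$$
\mathcal N(h_j;p)\le\sqrt3\,\big(8\kappa K(j+2)^6R_j/\rho\big)^{s_\alpha}\|h_j\|\quad\text{for all }j. \tag{5}
$$
*If $\alpha=\infty$, there is a product density $p$ such that*
$$
\mathcal N(h_j;p)\le\big((j+2)^4R_j\big)^{D/2}\|h_j\|\quad\text{for all }j. \tag{6}
$$

*Proof.* Put $c_j=1/((j+1)(j+2))$, so that $\sum_jc_j=1$. First let $\alpha<\infty$, and set $\rho_j=\lfloor c_j(\rho-1)/K\rfloor$.

If $\rho_j\ge1$, then $\rho_j\ge c_j\rho/(4K)$. Obtain $p_j$ from Lemma 3 with rank $\rho_j$ and $m=\lceil R_j/\rho_j\rceil\le8KR_j/(c_j\rho)$. If $\rho_j=0$, then $\rho\le2K/c_j$. In that case obtain $p_j=\prod_kp_{j,k}(x_k)$ from Lemma 2, with each factor a density. In both cases,
$$
\mathcal N(h_j;p_j)\le\sqrt3\,\big(8\kappa KR_j/(c_j\rho)\big)^{s_\alpha}\|h_j\|.
$$
Define
$$
\tilde p=\sum_{j:\rho_j\ge1}c_jp_j+\prod_{k=1}^d\Big(\sum_{j:\rho_j=0}c_jp_{j,k}(x_k)\Big).
$$
The last term is the square of a rank-one function. Hence the total rank is at most $1+K\sum_j\rho_j\le\rho$. The mass of $\tilde p$ is at most one, so its normalisation $p$ satisfies $p\ge c_j^dp_j$ for every $j$. Now (2), together with $\beta d/2\le2s_\alpha$ and $c_j\ge(j+2)^{-2}$, gives (5).

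For (6), use Lemma 2 for every $j$ and retain only the product term. $\square$

### 3.3 Weight bounds

**Theorem 5.** *Let $\rho\ge1$ be an integer, $s>0$ and $0<\epsilon\le1$. Suppose that for each $j\ge0$ there is a TT $g_j$ of rank at most $2^j\rho$ with*
$$
\|\sqrt f-g_j\|\le\epsilon\,2^{-js}.
$$
*In each of the following cases, a strictly positive $q\in\mathcal Q_{2\rho+1}$ of the form $q\propto g_0^2+\gamma p$ satisfies the stated bound.*

*(a) If $\alpha<\infty$ and $s>s_\alpha$, then $W_\alpha(f\|q)\le C\epsilon^2$.*

*(b) If $\alpha<\infty$, $s<s_\alpha$ and $f\le M$ with $2\le M<\infty$, then*
$$
W_\alpha(f\|q)\le C\epsilon^2(M/\epsilon^2)^\theta,\qquad\theta=\frac{\beta D-2s}{D-2s}.
$$

*(c) If $s>D/2$, then $1+W_\infty(f\|q)\le(1+C\rho^{D/2}\epsilon)^4$.*

*The constants depend only on $d,s,\alpha$. In (a), $C$ depends only on upper bounds for $\alpha$ and $s$, and a positive lower bound for $s-s_\alpha$.*

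*Proof.* The difference $h_j=g_{j+1}-g_j$ has rank at most $3\cdot2^j\rho$ and norm at most $2\epsilon2^{-js}$. Thus $\sqrt f-g_0=\sum_jh_j$ almost everywhere. In each case we obtain a density $p'$ from Proposition 4 and take $p=(p'+1)/2$. This adds one to the total rank. By (2), it multiplies bounds on $\mathcal N(\cdot\,;p')$ or $\mathcal N(\cdot\,;1)$ by at most $\sqrt2$.

(a) Summing (5) gives
$$
\mathcal N(\sqrt f-g_0;p)\le2\sqrt6\,\epsilon\sum_{j\ge0}\big(24\kappa K(j+2)^6\big)^{s}\,2^{-j(s-s_\alpha)}.
$$
Apply Lemma 1 with $\eta$ equal to the right side.

(b) Set $m=(M/\epsilon^2)^{1/(D-2s)}>1$ and $J=\lceil\log_2m\rceil$. Apply Proposition 4 to $h_{J-1},\dots,h_0$, in this reversed order. Then
$$
\sum_{j<J}\mathcal N(h_j;p')\le C\epsilon\sum_{i<J}(i+2)^{6s_\alpha}2^{(J-1-i)(s_\alpha-s)}\le C'\epsilon m^{s_\alpha-s}.
$$
The remainder $e=(\sqrt f-|g_J|)_+$ satisfies $e\le\sqrt M$ and $\|e\|\le\epsilon m^{-s}$. Hence
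$$
\mathcal N(e;1)\le M^{\beta/2}(\epsilon m^{-s})^{1-\beta}=\epsilon m^{s_\alpha-s}.
$$
Since $(\sqrt f-|g_0|)_+\le e+\sum_{j<J}|h_j|$, Lemma 1 applies with $\eta=C''\epsilon m^{s_\alpha-s}$.

(c) Summing (6) gives $\mathcal N(\sqrt f-g_0;p)\le C\rho^{D/2}\epsilon$. Apply Lemma 1. $\square$

## 4 Lower bounds and optimal rates

### 4.1 Localisation

**Lemma 6.** *Let $f=\sum_ia_if_i$ be a finite or countable mixture of densities supported on disjoint sets $\Omega_i$, with $a_i>0$. Let $q_i$ be $q$ conditioned on $\Omega_i$, and suppose that $\mathrm{KL}(f_i\|q_i)\ge\log\Lambda_i$ whenever $q_i$ is defined. Then*
$$
1+W_\alpha(f\|q)\ge\sum_ia_i\Lambda_i^\beta,\qquad\mathrm{KL}(f\|q)\ge\sum_ia_i\log\Lambda_i .
$$

*Proof.* Put $w_i=\int_{\Omega_i}q$, so that $\sum_iw_i\le1$. If some $w_i$ vanishes, both divergences are infinite. Otherwise, for finite $\alpha$, (1) and Hölder's inequality give
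$$
(1+W_\alpha)^\alpha\ge\sum_i(a_i\Lambda_i^\beta)^\alpha w_i^{1-\alpha}\ge\Big(\sum_ia_i\Lambda_i^\beta\Big)^\alpha.
$$
For $\alpha=\infty$, sum the inequalities $a_i\Lambda_i\le(1+W_\infty)w_i$. The KL bound follows from the chain rule. $\square$

### 4.2 Chains of matching constraints

We construct targets for which a rank deficit is paid for separately at each of the $D$ bonds.

Let $U,V$ be finite sets. By dividing $[0,1]$ into equal cells, identify $x_k$ with a triple $(v_{k-1},z_k,u_k)$. Here $v_{k-1}\in V$ and $u_k\in U$ label the cell, and $z_k\in[0,1)$ is the relative position within it. The labels $v_0$ and $u_d$ are omitted. Under Lebesgue measure, all these variables are independent and uniform.

For positive integers $B,t$, take $U=\{1,\dots,B\}\times\{1,\dots,t\}$ and $V=\{1,\dots,t\}^B$. Say that $u=(i,c)$ *matches* $v$ if $v(i)=c$. Define the density
$$
f_{B,t}(x)=t^D\prod_{k=1}^D\mathbf 1\{u_k\text{ matches }v_k\}.
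$$
Its square root has TT rank at most $Bt$, since bond $k$ only has to carry $u_k$.

**Lemma 7.**

*(a) If $q\in\mathcal Q_r$ and $B\ge r$, then $\mathrm{KL}(f_{B,t}\|q)\ge D\log(t/40)$.*

*(b) If the density $q$ is itself a TT of rank at most $r$, with integrable cores of arbitrary sign, then $\mathrm{KL}(f_{1,t}\|q)\ge D\log(t/r)$.*

*Proof.* Assume that the divergence is finite. Order the variables as $z_1,u_1,v_1,z_2,u_2,v_2,\dots,z_d$. Under $f_{B,t}$, the conditional law of $(u_k,v_k)$ given its predecessors is the uniform law $P$ on matching pairs. Let $Q$ be the corresponding conditional law under $q$.

By the chain rule, it suffices to prove the bounds without the factor $D$ for $\mathrm{KL}(P\|Q)$. A further use of the chain rule gives
$$
\mathrm{KL}(P\|Q)\ge\mathbb E_P\log\frac{P(v\mid u)}{Q(v\mid u)}. \tag{7}
$$
Note that $u_k$ and $v_k$ lie on opposite sides of bond $k$.

(b) The stochastic matrix $Q(v\mid u)$ has rank at most $r$, and its eigenvalues have modulus at most one. Its trace is therefore at most $r$. By Jensen's inequality, the right side of (7) satisfies
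$$
-\frac1t\sum_{c=1}^t\log Q(c\mid c)\ge\log\frac tr .
$$

(a) Integrating out the variables after $v_k$ shows that
$$
Q(v\mid u)=t^{-B}\,y_u^\top A_vy_u,
$$
with vectors $y_u\in\mathbb R^r$ and positive semidefinite matrices $A_v$. Restrict to the span of the $y_u$, and choose coordinates in which $\mathbb E_u\,y_uy_u^\top=I$ for uniform $u$. For uniform $v$, we have $\mathbb E_v\,y_u^\top A_vy_u=1$ for each $u$. Averaging over $u$ gives $\mathbb E_v\operatorname{tr}A_v=1$.

Under $P$, the label $v$ is uniform and $u=(i,v(i))$ for an independent uniform index $i$. The vectors $Y_i=y_{(i,v(i))}$ are independent. Put
$$
\sigma(v)=\sup_{|w|=1}\frac1B\sum_{i=1}^B|\langle w,Y_i\rangle|.
$$
For a standard Gaussian vector $\zeta$,
$$
\frac1B\sum_i|A_v^{1/2}Y_i|=\sqrt{\frac\pi2}\;\mathbb E_\zeta\frac1B\sum_i|\langle A_v^{1/2}\zeta,Y_i\rangle|\le\sqrt{\frac\pi2\operatorname{tr}A_v}\;\sigma(v).
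$$
Take logarithms and apply Jensen's inequality, first in $i$ and then in $v$. This yields
$$
\mathbb E_P\log(y_u^\top A_vy_u)\le\log(\pi/2)+2\log\mathbb E\sigma. \tag{8}
$$

It remains to bound $\mathbb E\sigma$. For independent uniform signs $e_i$ and a bounded set $T\subset\mathbb R^B$, the contraction principle [14, Theorem 4.12] gives
$$
\mathbb E\sup_{b\in T}\Big|\sum_ie_i|b_i|\Big|\le2\,\mathbb E\sup_{b\in T}\Big|\sum_ie_ib_i\Big|.
$$
For each fixed unit vector $w$, the average defining $\sigma$ has mean $\mathbb E_u|\langle w,y_u\rangle|\le1$. Also, $\sum_i\mathbb E|Y_i|^2\le Br$. Symmetrisation and contraction therefore give
$$
\mathbb E\sigma\le1+\frac4B\,\mathbb E\Big|\sum_ie_iY_i\Big|\le1+4\sqrt{r/B}\le5.
$$
On matching pairs, $P(v\mid u)=t^{1-B}$. The claim follows from (7), (8) and $25\pi/2<40$. $\square$

The supremum of the weight requires a different target, with high peaks on an exponentially small set.

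**Proposition 8.** *Let $s>D/2$ and $r\ge3$. There is $f\in\mathcal A(s,2)$ such that every $q\in\mathcal Q_r$ satisfies*
$$
W_\infty(f\|q)\ge c\,(r\log r)^{-(s-D/2)},
$$
*where $c>0$ depends only on $d,s$.*

*Proof.* See the appendix. $\square$

### 4.3 Optimal rates

Define
$$
E_\alpha(r)=\sup_{f\in\mathcal A(s,M)}\ \inf_{q\in\mathcal Q_r}W_\alpha(f\|q),
$$
and define $E_{\rm KL}(r)$ in the same way.

**Theorem 9.** *Let $d\ge2$, $s>0$, $1<\alpha\le\infty$, $2\le M\le\infty$ and $r\ge3$. In (i)–(iii), the constants depend only on $d,s,\alpha$.*

*(i) If $\alpha<\infty$ and $s>s_\alpha$, then $E_\alpha(r)\asymp r^{-2s}$.*

*(ii) If $s<s_\alpha$ and $M<\infty$, then*
$$
E_\alpha(r)\asymp r^{-2s}(Mr^{2s})^{(\beta D-2s)/(D-2s)}.
$$

*(iii) If $s>D/2$, then $c\,(r\log r)^{-(s-D/2)}\le E_\infty(r)\le Cr^{-(s-D/2)}$.*

*(iv) If $s\le s_\alpha$, there is one $f\in\mathcal A(s,\infty)$ such that $W_\alpha(f\|q)=\infty$ for every density $q$ of finite TT rank. This includes all members of all the classes $\mathcal Q_r$.*

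*(v) If $M=\infty$, then $E_{\rm KL}(r)\asymp d\,r^{-2s}$, with constants depending only on $s$.*

*Proof.* *Upper bounds.* Apply Theorem 5 with $\rho=\lfloor(r-1)/2\rfloor\ge r/4$ and $\epsilon=\rho^{-s}$. This covers (i), (iii), and (ii) for finite $\alpha$. For (ii) with $\alpha=\infty$, take $q=1$.

For (v), choose $\alpha$ so that $\beta=\min(1/2,s/D)$. Then $\alpha\le2$ and $s-s_\alpha\ge s/2$. By (1) and Theorem 5(a), $\mathrm{KL}\le W_\alpha/\beta\le C(s)\,d\,r^{-2s}$.

*Lower bounds in (i), (ii) and (v).* Put $b=1/(2d)$. Let $f$ have mass $1-a$ spread uniformly on $[0,1-b]^d$, which has volume at least $1/2$. Place the remaining mass $a$ on a rescaled copy of $f_{r,t}$ in $(1-b,1]^d$.

The function $\sqrt f$ has rank at most $rt+1$ and lies within $\sqrt a$ of a rank-one function. Therefore $f\in\mathcal A(s,M)$ whenever
$$
a\le(rt)^{-2s},\qquad a\,t^Db^{-d}\le M. \tag{9}
$$
Conditioning on a cube and rescaling it preserve $\mathcal Q_r$. Lemmas 6 and 7(a) thus give, for every $q\in\mathcal Q_r$,
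$$
W_\alpha(f\|q)\ge a\big((t/40)^{\beta D}-1\big),\qquad\mathrm{KL}(f\|q)\ge aD\log(t/40).
$$

For (v), take $t=80$ and $a=(rt)^{-2s}$. For (i) and (ii), take $a=b^d80^{-D}(rt)^{-2s}$. In (i), the choice $t=80$ satisfies (9) and gives the claim. In (ii), choose
$$
m=(Mr^{2s})^{1/(D-2s)},\qquad t=80\lfloor m\rfloor .
$$
Then $at^Db^{-d}\le m^{D-2s}r^{-2s}=M$, so (9) holds. Since $t/40\ge2$ and $t\asymp m$, we obtain $W_\alpha\ge c\,r^{-2s}m^{\beta D-2s}$, as required.

The lower bound in (iii) is Proposition 8.

*Proof of (iv).* For each $j\ge0$, place a rescaled copy of $f_{1,2^j}$ in $(2^{-j-1},2^{-j}]^d$. For $j\ge1$, give it mass $a_j=(1-4^{-s})4^{-(j+1)s}$. Assign the remaining mass to $j=0$.

For $J\ge1$, the first $J$ pieces of $\sqrt f$ have rank at most $2^J-1$ and leave an error $2^{-(J+1)s}$. Choosing $J$ with $2^J-1\le R<2^{J+1}-1$ shows that $f\in\mathcal A(s,\infty)$. If $q$ has TT rank $r'<\infty$, Lemmas 6 and 7(b) give
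$$
1+W_\alpha(f\|q)\ge\sum_{j\ge1}a_j(2^j/r')^{\beta D}=\infty,
$$
because $\beta D\ge2s$. Finally, a member of $\mathcal Q_r$ has TT rank at most $r^2$. $\square$

## 5 Deep inverse Rosenblatt transport

### 5.1 Exact ratios

Let $T$ be the composition of the existing layers. In the exact ratio approach of [6], the last layer fits a density $q$ to the pullback $T^\sharp f$. A change of variables gives
$$
W_\alpha(f\|T_\sharp q)=W_\alpha(T^\sharp f\|q).
$$
If $T^\sharp f$ satisfies the hypotheses of Theorem 5, its conclusions therefore hold for the whole composition. Only the defensive term of the last layer has to be changed.

### 5.2 A lower bound for compositions

The lower bounds in Theorem 9 concern one layer. We now show that composition does not remove the dependence on dimension.

A *DIRT of size $S$* is a composition of at most $S$ inverse Rosenblatt transports, with uniform reference, of positive densities in $\mathcal Q_S$. Its cores are piecewise polynomials with at most $S$ pieces and degree at most $S$. The knots and coefficients are arbitrary.

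**Theorem 10.** *There is an absolute constant $C$ with the following property. For every $s>0$ and $S\ge d\ge2$, some $f\in\mathcal A(s,\infty)$, constant on each of the $2^d$ dyadic cubes of side $1/2$, satisfies*
$$
1+\chi^2(f\|q)\ge2^{d/2}S^{-C(1+s)}
$$
*for the density $q$ of every DIRT of size $S$.*

*Proof.* We may assume $d\ge8$, since otherwise the bound is trivial for $C\ge4$.

Evaluating $q(x)$ requires only the layer densities and their forward Rosenblatt maps, all of which are piecewise rational. It takes $S^{O(1)}$ arithmetic operations and comparisons on $x$ and $S^{O(1)}$ real parameters. By [9, Theorem 2.3], a family of sets with $k$ real parameters, whose membership test uses $n$ such operations, has VC dimension $O(kn)$. Thus the sets $A_q=\{q>2^{d/2}\}$ have VC dimension at most $V=S^{O(1)}$.

Write $x=(y+z)/2$, with $y\in\{0,1\}^d$ and $z\in[0,1)^d$. For fixed $z$, Sauer's lemma bounds the number of distinct traces
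$$
A_q(z)=\{y:(y+z)/2\in A_q\}
$$
by $(2^d+1)^V\le2^{2dV}$. Call a trace *sparse* if it contains at most a fraction $2^{-d/4}$ of all $y$. Since $A_q$ has volume at most $2^{-d/2}$, its trace is sparse except on a set of $z$ of measure at most $2^{-d/4}\le1/4$.

Draw a set $Y$ by taking $R=8V+1$ independent uniform points of $\{0,1\}^d$. For fixed $z$, some sparse trace contains $Y$ with probability at most $2^{2dV-dR/4}\le1/4$. All sets involved are semialgebraic, so Fubini's theorem applies. It gives a fixed $Y$ for which this containment occurs only on a set of $z$ of measure at most $1/4$.

Let $\Omega$ be the union of the cubes indexed by $Y$. For every $q$ and at least half of all $z$, the trace $A_q(z)$ omits a point of $Y$. Hence $q\le2^{d/2}$ on a subset of $\Omega$ of volume at least $2^{-d-1}$.

Set $a=R^{-2s}$ and $f=1-a+a\mathbf 1_\Omega/\operatorname{vol}(\Omega)$. Its square root has rank at most $R+1$ and lies within $\sqrt a$ of a constant. Thus $f\in\mathcal A(s,\infty)$. Since $f\ge a2^d/R$ on $\Omega$,
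$$
\int\frac{f^2}q\ge2^{-d-1}\Big(\frac{a2^d}R\Big)^22^{-d/2}=2^{d/2-1}R^{-4s-2}.\qquad\square
$$

**Remark.** For these piecewise constant targets, one layer of rank $r$ achieves Hellinger error $O(r^{-s})$ independently of $d$. For fixed $s$ and large $d$, a bounded $\chi^2$-divergence requires size $\exp(\Omega(d/(1+s)))$ in the worst case.

## 6 Debiasing

For $N$ importance samples, the effective sample size satisfies $N/\mathrm{ESS}=1+\chi^2$ [6, Section 5]. Rejection sampling with the optimal envelope constant uses $1+W_\infty$ proposals per sample on average.

The independence sampler with kernel $\mathsf K$ satisfies
$$
\operatorname*{ess\,sup}_x\ \|\mathsf K^n(x,\cdot)-f\|_{\rm TV}=\Big(1-\frac1{1+W_\infty}\Big)^n,
$$
where the essential supremum is taken under $f$; see [17, 20]. The upper bound follows from minorisation. For the lower bound, a move from $x$ is accepted with probability at most $q(x)/f(x)$.

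**Corollary 11.** *Fix $d,s,M$ and put $\tau=r^{-s}$, with $r\ge3$. Consider the best proposals in $\mathcal Q_r$, in the worst case over $\mathcal A(s,M)$.*

*(a) If $s>(d-1)/4$, then $N/\mathrm{ESS}-1\asymp\tau^2$. If $s<(d-1)/4$ and $M<\infty$, then*
$$
N/\mathrm{ESS}-1\asymp\tau^{(d-1)/(d-1-2s)}.
$$

*(b) If $s>(d-1)/2$, the independence sampler converges uniformly, with factor $O(r^{-s+(d-1)/2})$ per step, even for $M=\infty$.*

*(c) If $s<(d-1)/2$ and $M<\infty$, rejection sampling needs at least $c(d,s)M$ proposals per sample at every rank. The uniform proposal already needs at most $M$.*

*Proof.* Combine the identities above with (1) and Theorem 9(i)–(iii). $\square$

**Remark.** Part (b) addresses the question in [6, Section 5]: $L^2$ information alone gives a convergence rate when $s>(d-1)/2$. By Theorem 9(iv), this condition cannot be weakened for unbounded targets.

The lower bounds are caused by regions of small probability, so they do not imply that a typical importance sampling run is inaccurate. Accuracy in probability is closely related to the KL divergence [4], which has no threshold by Theorem 9(v).

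## 7 Conclusion

A defensive term adapted to the residual makes the $\chi^2$ error of SIRT quadratic in the TT error, provided the rank decay exponent exceeds $(d-1)/4$. Below this threshold, the optimal exponent for bounded targets is $(d-1)/(d-1-2s)$, which tends to one as $d$ grows. Bounded weights have the corresponding threshold $(d-1)/2$.

We have not determined the exact rate at $s=s_\alpha$ for finite $M$, or removed the logarithmic gap in Theorem 9(iii). It also remains open whether a single square plus a product density attains the optimal finite-moment rates. For computation, the main question is whether the sketches of Lemma 3 can be obtained directly from density evaluations.

## Appendix: proof of Proposition 8

*The target.* Use the labels of Section 4.2 with $U=V=\{-1,1\}^R$, where $R\ge\max(r,256)$ will be chosen below. Define
$$
h=\prod_{k=1}^D\frac{\langle u_k,v_k\rangle}{\sqrt R},\qquad\epsilon=\frac{R^{-s}}4,\qquad f=\frac{(1+\epsilon h)^2}{1+\epsilon^2}.
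$$
The function $h$ has rank at most $R$, mean zero and norm one. Since $s>D/2$, we have $|\epsilon h|\le1/4$. Thus $f\le2$, and $\sqrt f$ has rank at most $R+1$ and lies within $\epsilon$ of a constant. Hence $f\in\mathcal A(s,2)$.

Put
$$
\delta=\epsilon(\sqrt R/2)^D=2^{-D-2}R^{D/2-s}.
$$
Call $x$ a *peak* if $u_k$ and $v_k$ have Hamming distance at most $R/4$ for every $k$. At a peak, $\epsilon h\ge\delta$.

Let $q=|G_1\cdots G_d|^2\in\mathcal Q_r$, with right-orthogonal cores, and put $W=W_\infty(f\|q)$. We prove that $W\ge\delta/9$. We may assume $W\le1$.

*Discretising the bond vectors.* For $j\le k$, we have $\int|G_j\cdots G_k|^2\le r$. Put $\Gamma=2d\sqrt r$. By Markov's inequality, a uniform point $x$ satisfies
$$
|G_j(x_j)\cdots G_k(x_k)|\le\Gamma\quad\text{for all }j\le k \tag{10}
$$
with probability at least $3/4$.

Set $\omega=\delta/(4d\Gamma)$. Partition the closed ball of radius $2\Gamma$ in $\mathbb R^r$ into Borel cells of diameter at most $\omega$, and add its exterior as one more cell. A volume argument allows the number of cells to be at most
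$$
n_c=1+(1+8\Gamma/\omega)^r .
$$
Shorter bond vectors are padded with zeros.

*Moving a point to a peak.* Starting from a uniform $x$, we construct $x'$ by replacing $u_1,\dots,u_D$ in turn. Put $\ell_0=1$. At step $k$, define
$$
\Phi_k(u)=\ell_{k-1}G_k(v_{k-1},z_k,u).
$$
Among the labels $u$ for which $\Phi_k(u)$ lies in the same cell as $\Phi_k(u_k)$, let $u_k'$ be nearest to $v_k$. Break ties by a fixed rule, and set $\ell_k=\Phi_k(u_k')$.

The bounded differences inequality [16] bounds each tail of a 1-Lipschitz function on the Hamming cube, at distance $t$ from its mean, by $e^{-2t^2/R}$. Apply it to both tails of the distance from a nonempty set $C\subset\{-1,1\}^R$. For uniform $u,v$, this gives
$$
\mathbb P(u\in C)\,\mathbb P\big(\operatorname{dist}(v,C)>R/4\big)\le e^{-R/16}.
$$
The map $\Phi_k$ is independent of $(u_k,v_k)$. Summing over the preimages of the cells, and then over $k$, shows that $x'$ fails to be a peak with probability at most $d\,n_ce^{-R/16}$.

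We have $\log n_c\le C_1(d,s)\,r\log R$. Hence this probability is at most $1/4$ if $R=\lceil C_2(d,s)\,r\log r\rceil$ with $C_2$ sufficiently large. Fix this value of $R$.

*The change in the proposal.* Put $\Delta_k=\Phi_k(u_k')-\Phi_k(u_k)$. Telescoping gives, for $k\le d$,
$$
\ell_{k-1}G_k(x_k)=G_1(x_1)\cdots G_k(x_k)+\sum_{j<k}\Delta_jG_{j+1}(x_{j+1})\cdots G_k(x_k).
$$
Suppose that (10) holds and that $|\Delta_j|\le\omega$ for $j<k$. The sum then has norm at most $d\omega\Gamma=\delta/4$. For $k\le D$, it follows that $\Phi_k(u_k)$ lies in the ball of radius $2\Gamma$, so $|\Delta_k|\le\omega$. Induction, followed by the case $k=d$, gives
$$
\big|\sqrt{q(x')}-\sqrt{q(x)}\big|\le\delta/4 .
$$

*The excess mass.* Let $\Lambda=(1+W)(1+\epsilon^2)\le4$. Then $\Lambda q\ge(1+\epsilon h)^2$ almost everywhere. The point $x'$ differs from $x$ only in finitely valued labels, so its law is absolutely continuous. The inequality therefore holds at $x'$ almost surely.

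With probability at least $1/2$, both (10) holds and $x'$ is a peak. In that event,
$$
\sqrt{\Lambda q(x)}\ge1+\delta-\sqrt\Lambda\,\delta/4\ge1+\delta/2 .
$$
By Chebyshev's inequality, $\epsilon h(x)>\delta/4$ has probability at most $16(4/R)^D\le1/4$. Thus, on a set of measure at least $1/4$,
$$
\Lambda q-(1+\epsilon h)^2\ge(1+\delta/2)^2-(1+\delta/4)^2\ge\delta/2.
$$
The left side is non-negative almost everywhere and has integral $W(1+\epsilon^2)$. Therefore $W\ge\delta/9$. Substituting the value of $R$ proves the proposition. $\square$
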